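\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[text={5.9in,8.7in},centering]{geometry}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\are}{\mathsf{ARE}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of Pinelis's criterion for equal efficiency\\
of the Kendall and Spearman correlation statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis characterized the models of dependence in which Pitman's asymptotic
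relative efficiency (ARE) of the Kendall and Spearman tests of independence
equals $1$. A short, self-contained proof of this theorem is given, under the
original hypotheses. Both statistics are described by one function, the expected
product of two signs, and the criterion is read off from this description without
evaluating any variance. The uniform asymptotic normality underlying the ARE is
obtained for the two statistics at once from the classical central limit theorem.
No Berry--Esseen bound and no theorem on $U$-statistics is used.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

Under independence, Kendall's statistic $T$ and Spearman's statistic $S$ are
asymptotically proportional \cite{daniels}. When are they also equally good at
detecting a weak dependence?

For normal samples it is classical that they are: their asymptotic relative
efficiency ($\are$) in Pitman's sense is $1$; see \cite{kruskal}. The same holds
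for the models of Farlie \cite{farlie}. Fredricks and Nelsen \cite{FN} showed,
under regularity conditions, that the ratio of the population versions of $S$
and $T$ tends to $3/2$ as independence is approached. The question was settled by
Pinelis \cite[Theorem~3.2]{pinelis}, whose necessary and sufficient condition for
$\are=1$ requires neither densities nor derivatives in the parameter.

The proof in \cite{pinelis}, which is the only one we know of, has two parts. The
first and longer part establishes uniform asymptotic normality. There $S$ is
approximated by a $U$-statistic with a six-term symmetric kernel, the projection
of this kernel is found by inclusion--exclusion, and the Berry--Esseen bound of
Chen and Shao \cite{CS}, which rests on Stein's method, is applied to $S$ and then
to $T$. The second part evaluates the two null variances and relates the two means
by a further inclusion--exclusion argument.

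In this paper both parts are simplified, by working with products of signs and
leaving the kernels unsymmetrized. In the first part, each kernel is then a single
product, all of whose conditional expectations are expressed by one function
$K_\theta$. A count of indices and the ordinary central limit theorem take the
place of the Chen--Shao bound. In the second part, the linear terms of $T$ and $S$
under independence are seen to be $2K_0$ and $3K_0$, so that no variance has to be
evaluated, and the relation between the means is a change in the order of
integration. We do not recover the rate $n^{-1/2}$ of normal approximation that the
proof in \cite{pinelis} also yields; this rate plays no role in the theorem.

The tools are classical, and the contribution here is only the shorter route. The
representation of $S$ by signs, the projection method, and the asymptotic variances
are due to Hoeffding \cite{hoeffding}; see \cite[Sections~2--4]{PWW} for a recent
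account that includes formula \eqref{eq:K} below. Averaging over all tuples of
indices goes back to von Mises \cite{mises}. The symmetry behind \eqref{eq:sym} is
that of the concordance function \cite[Section~5.1]{nelsen}. Baringhaus and
Gr\"ubel \cite[Theorem~2]{BG} combine projections with Lindeberg's theorem along
convergent sequences of copulas. The final identity \eqref{eq:ratio} is also the
one with which the proof in \cite{pinelis} ends.

The remaining sections are arranged as follows.

In Section~\ref{sect:are}, the definition of the $\are$ is recalled.

In Section~\ref{setting}, the uniform asymptotic normality is stated as
Proposition~\ref{prop} and the criterion as Theorem~\ref{thm}.

Section~\ref{proofs} contains the proofs of both.

\section{The notion of asymptotic relative efficiency}\label{sect:are}

We use the definition in \cite[Section~2]{pinelis}. Let $\Theta$ be an open
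interval containing $0$, and let the observations be i.i.d.\ under each probability
measure $\P_\theta$, $\theta\in\Theta$. For $j=1,2$, let $T_{j,n}$ be a statistic
based on the first $n$ observations, and let $\mu_j,\sigma_j$ be real functions on
a neighborhood $\Theta_0$ of $0$. With $\Phi$ denoting the standard normal
cumulative distribution function (cdf), consider the conditions
\begin{gather}
 \sup_{\theta\in\Theta_0}\,\sup_{z\in\R}\,
 \Big|\P_\theta\Big(\sqrt n\,\frac{T_{j,n}-\mu_j(\theta)}{\sigma_j(\theta)}\le z\Big)
 -\Phi(z)\Big|\underset{n\to\infty}\longrightarrow0, \label{eq:normal}\\
 \sigma_j\text{ is positive and continuous on }\Theta_0, \label{eq:si}\\
 \theta\,\big(\mu_j(\theta)-\mu_j(0)\big)>0
 \quad\text{for }\theta\in\Theta_0\setminus\{0\}. \label{eq:mu}
\end{gather}
Under these conditions one sets
\begin{equation}\label{eq:are}
 \are_{T_1,T_2}(0):=\lim_{\theta\to0}
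 \Big(\frac{\sigma_2(0)}{\sigma_1(0)}\cdot
 \frac{\mu_1(\theta)-\mu_1(0)}{\mu_2(\theta)-\mu_2(0)}\Big)^2,
\end{equation}
provided that the limit exists in $[0,\infty]$. This is the limiting ratio
$n_2/n_1$ of the sample sizes at which the two one-sided tests attain the same
level and power.

\section{Kendall's and Spearman's statistics and the criterion for equal efficiency}
\label{setting}

Let now $P=(X,Y)$, $P_1=(X_1,Y_1)$, $P_2=(X_2,Y_2),\dots$ be random points in
$\R^2$ that are i.i.d.\ under $\P_\theta$, with cdf $F_\theta$. As in
\cite[Theorem~3.2]{pinelis}, it is assumed throughout that the marginal cdf's $G$
and $H$ of $F_\theta$ are continuous and do not depend on $\theta$, and that
$F_0(x,y)=G(x)H(y)$. In particular, there are almost surely no ties, and $G(X)$ and
$H(Y)$ are uniform on $[0,1]$. The association function is
\[
 a_\theta:=F_\theta-F_0.
\]

For $n\ge3$, let $R_i$ be the rank of $X_i$ among $X_1,\dots,X_n$ and $R_i'$ that
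of $Y_i$ among $Y_1,\dots,Y_n$. Kendall's and Spearman's statistics, both with
values in $[-1,1]$, are
\begin{align*}
 T_n&:=\frac2{n(n-1)}\sum_{1\le i<j\le n}\sign(X_i-X_j)\sign(Y_i-Y_j),\\
 S_n&:=\frac{12}{n^3-n}\sum_{i=1}^n
 \Big(R_i-\frac{n+1}2\Big)\Big(R'_i-\frac{n+1}2\Big).
\end{align*}
We take $T_{1,n}=T_n$ and $T_{2,n}=S_n$, and write the subscripts $T,S$ for $1,2$.

\begin{proposition}\label{prop}
Let
\begin{align*}
 \mu_T(\theta)&:=4\E_\theta F_\theta(X,Y)-1,\qquad
 \mu_S(\theta):=12\E_\theta G(X)H(Y)-3,\\
 \sigma_T^2(\theta)&:=16\Var_\theta\big(2F_\theta(X,Y)-G(X)-H(Y)\big),\\
 \sigma_S^2(\theta)&:=144\Var_\theta\Big((1-G(X))(1-H(Y))\\
 &\hspace{7em}+\int F_\theta(X,v)\dd H(v)+\int F_\theta(u,Y)\dd G(u)\Big).
\end{align*}
Then \eqref{eq:normal} holds for $T_n$ and $S_n$ on every set
$\Theta_0\subseteq\Theta$ on which $\sigma_T$ and $\sigma_S$ are bounded away
from $0$.
\end{proposition}

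\begin{theorem}[Pinelis \cite{pinelis}]\label{thm}
Let the functions in Proposition~\ref{prop} satisfy \eqref{eq:si} and
\eqref{eq:mu} on some neighborhood $\Theta_0$ of $0$. Then the following are
equivalent:
\begin{enumerate}[\upshape(I)]
 \item $\are_{T,S}(0)=1$;
 \item $q(\theta):=\dfrac{\E_\theta a_\theta(X,Y)}{\E_0a_\theta(X,Y)}\to1$
 as $\theta\to0$;
 \item $\dfrac{\int_{\R^2}(F_\theta-F_0)\dd(F_\theta-F_0)}
 {\int_{\R^2}(F_\theta-F_0)\dd F_0}\to0$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof gives $\are_{T,S}(0)=\lim_{\theta\to0}\frac14(1+q(\theta))^2$ whenever
either side is defined. So the implications (II)$\iff$(III)$\implies$(I) do not
require \eqref{eq:mu}, in agreement with \cite[Remark~3.3]{pinelis}.
\end{remark}

\begin{remark}
Kendall's $\mu_T$ is a quadratic function of $F_\theta$. By \eqref{eq:means}, its
expansion at $F_0$ is
\[
 \mu_T(\theta)=8\int a_\theta\dd F_0+4\int a_\theta\dd a_\theta,
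\]
and the linear term here is exactly $\frac23\mu_S(\theta)$. Condition (III) says
that the linear term dominates the quadratic one.
\end{remark}

\section{Proofs}\label{proofs}

For a function $f$ on $\R^2$, write $\E_\theta f$ and $\Var_\theta f$ for the mean
and variance of $f(P)$. Almost surely, $\sign(x-X)=2\cdot\mathbf 1\{X\le x\}-1$,
and likewise for $Y$. Hence
\begin{equation}\label{eq:K}
 K_\theta(x,y):=\E_\theta\sign(x-X)\sign(y-Y)=4F_\theta(x,y)-2G(x)-2H(y)+1.
\end{equation}
Put
\begin{equation}\label{eq:g}
\begin{aligned}
 g_T(x,y)&:=2K_\theta(x,y),\\
 g_S(x,y)&:=3K_0(x,y)+3\int K_\theta(x,v)\dd H(v)+3\int K_\theta(u,y)\dd G(u).
\end{aligned}
\end{equation}
By \eqref{eq:K} and $\int G\dd G=\int H\dd H=\frac12$, the four definitions in
Proposition~\ref{prop} read
\begin{equation}\label{eq:four}
 \mu_T=\E_\theta K_\theta,\qquad \mu_S=3\E_\theta K_0,\qquad
 \sigma_T^2=\Var_\theta g_T,\qquad \sigma_S^2=\Var_\theta g_S;
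\end{equation}
indeed, the random variables under $\Var_\theta$ in that proposition are
$(g_T(P)-2)/4$ and $(g_S(P)+9)/12$.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $W_n$ be $T_n$ or $S_n$, with the corresponding $\mu,\sigma,g$. For points
$p_l=(x_l,y_l)$, let $h(p_1,p_2,p_3)$ be, respectively,
\[
 \sign(x_1-x_2)\sign(y_1-y_2)\qquad\text{or}\qquad3\sign(x_1-x_2)\sign(y_1-y_3).
\]
Since $\sum_j\sign(X_i-X_j)=2R_i-n-1$, and similarly for $R_i'$, the average
\[
 V_n(h):=n^{-3}\sum_{i,j,k=1}^nh(P_i,P_j,P_k)
\]
equals $(1-n^{-1})T_n$ or $(1-n^{-2})S_n$. Thus $|W_n-V_n(h)|\le1/n$.

Let $h_l(p):=\E_\theta\big(h(P_1,P_2,P_3)\mid P_l=p\big)$. By the definition of
$K_\theta$, the functions $h_1,h_2,h_3$ are $K_\theta,K_\theta,\mu_T$ in Kendall's
case, and the three summands of $g_S$ in \eqref{eq:g} in Spearman's case. So in
both cases $h$ and the $h_l$ have mean $\E_\theta h_1=\mu$, and
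$\sum_l(h_l-\mu)=g-\E_\theta g$. Therefore
\begin{equation}\label{eq:lin}
 V_n(h)-\mu=\frac1n\sum_{i=1}^n\big(g(P_i)-\E_\theta g\big)+V_n(r),
\end{equation}
where $r(p_1,p_2,p_3):=h(p_1,p_2,p_3)-\mu-\sum_l(h_l(p_l)-\mu)$. Here $|r|\le18$,
and $r(P_1,P_2,P_3)$ has conditional mean $0$ given any one of its arguments.

Now $\E_\theta V_n(r)^2$ is the average of the $n^6$ terms
$\E_\theta\,r(P_i,P_j,P_k)\,r(P_{i'},P_{j'},P_{k'})$. If the six indices take at
least five values, then one of the triples has distinct entries, at most one of
which occurs in the other triple. Conditioning on the points of the other triple
shows that such a term is $0$. At most $4^6n^4$ terms remain, so that
$\E_\theta V_n(r)^2\le C/n^2$ with an absolute constant $C$.

Take any sequence $(\theta_n)$ in $\Theta_0$, and let $\theta=\theta_n$. By
\eqref{eq:lin}, $\sqrt n\,(W_n-\mu)/\sigma$ differs by $O(n^{-1/2})$ in $L^2$ from
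$n^{-1/2}\sum_{i=1}^n\xi_{ni}$, where $\xi_{ni}:=(g(P_i)-\E_\theta g)/\sigma$. For
each $n$ the $\xi_{ni}$ are i.i.d.\ with mean $0$ and variance $1$, and they are
bounded uniformly in $n$. By Lindeberg's central limit theorem, normalized sums of
such variables tend in distribution to the standard normal law. So the cdf of
$\sqrt n\,(W_n-\mu)/\sigma$ tends to $\Phi$, uniformly on $\R$ because $\Phi$ is
continuous. As $(\theta_n)$ was arbitrary, \eqref{eq:normal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:si} and Proposition~\ref{prop}, condition \eqref{eq:normal} holds once
$\Theta_0$ is small enough, so that definition \eqref{eq:are} applies.

The function $K_0(x,y)=(2G(x)-1)(2H(y)-1)$ integrates to $0$ against each of
$\mathrm dG(x)$ and $\mathrm dH(y)$. At $\theta=0$ we thus have $g_T=2K_0$ and
$g_S=3K_0$, whence $\sigma_S(0)/\sigma_T(0)=3/2$.

Next, $K_\theta=K_0+4a_\theta$. Since $\sign(x-x')\sign(y-y')$ is symmetric in the
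points $(x,y)$ and $(x',y')$, integrating it against
$\mathrm dF_\theta(x,y)\dd F_0(x',y')$ in the two orders gives
\begin{equation}\label{eq:sym}
 \E_\theta K_0=\E_0K_\theta=4\E_0a_\theta.
\end{equation}
So, by \eqref{eq:four},
\begin{equation}\label{eq:means}
 \mu_S(\theta)=12\E_0a_\theta,\qquad
 \mu_T(\theta)=4\E_0a_\theta+4\E_\theta a_\theta.
\end{equation}
Both means vanish at $0$, and by \eqref{eq:mu} they have the sign of $\theta$ on
$\Theta_0\setminus\{0\}$. There, the quantity squared in \eqref{eq:are} is
\begin{equation}\label{eq:ratio}
 \frac32\cdot\frac{\mu_T(\theta)}{\mu_S(\theta)}=\frac{1+q(\theta)}2>0,
\end{equation}
which proves (I)$\iff$(II). The ratio in (III) is $q(\theta)-1$, which proves
(II)$\iff$(III).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG}
L.~Baringhaus and R.~Gr\"ubel.
Pattern-based tests for two-dimensional copulas.
arXiv:2605.13710, 2026.

\bibitem{CS}
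L.~H.~Y. Chen and Q.-M. Shao.
Normal approximation for nonlinear statistics using a concentration inequality
approach. \emph{Bernoulli} 13 (2007), 581--599.

\bibitem{daniels}
H.~E. Daniels.
The relation between measures of correlation in the universe of sample
permutations. \emph{Biometrika} 33 (1944), 129--135.

\bibitem{farlie}
D.~J.~G. Farlie.
The performance of some correlation coefficients for a general bivariate
distribution. \emph{Biometrika} 47 (1960), 307--323.

\bibitem{FN}
G.~A. Fredricks and R.~B. Nelsen.
On the relationship between Spearman's rho and Kendall's tau for pairs of
continuous random variables.
\emph{J. Statist. Plann. Inference} 137 (2007), 2143--2150.

\bibitem{hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{kruskal}
W.~H. Kruskal.
Ordinal measures of association.
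\emph{J. Amer. Statist. Assoc.} 53 (1958), 814--861.

\bibitem{mises}
R.~von Mises.
On the asymptotic distribution of differentiable statistical functions.
\emph{Ann. Math. Statist.} 18 (1947), 309--348.

\bibitem{nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}, 2nd ed. Springer, New York, 2006.

\bibitem{pinelis}
I.~Pinelis.
Asymptotic relative efficiency of the Kendall and Spearman correlation statistics.
\emph{Theory Probab. Appl.} 68 (2023), 111--122.
Statement numbers and comparisons of proofs refer to arXiv:2208.01790.

\bibitem{PWW}
M.-O. Pohle, J.-L. Wermuth, and C.~H. Wei\ss.
Asymptotic inference for rank correlations.
arXiv:2512.14609, 2025.

\end{thebibliography}

\end{document}
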